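# A Halpern-type algorithm for common solutions can diverge in a Fréchet smooth, two-uniformly convex Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello and Nnakwe proposed a Halpern-type subgradient extragradient algorithm for a common solution of a variational inequality, an equilibrium problem, and a $J$-fixed point problem in uniformly smooth, two-uniformly convex Banach spaces. We ask how far uniform smoothness can be relaxed, taking the $J$-pseudo-contractive map to be demicontinuous and its $J$-fixed point problem in variational form. For a smooth, two-uniformly convex space $X$, we prove that the algorithm converges in $\ell_2(X)$ for all admissible data if and only if the norm of $X$ is uniformly Gâteaux differentiable. If it is not, then for all admissible power-law weights and every constant resolvent parameter we construct a solvable unconstrained problem for which the iterates do not converge weakly and no weak cluster point is a solution. This occurs for Fréchet differentiable norms on Hilbert space arbitrarily close to the usual norm. An example shows that $\ell_2(X)$ cannot be replaced by $X$ in the characterization.

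**MSC:** 47H05; 47J25; 47J20; 46B20

**Keywords:** $J$-fixed points; Equilibrium problems; Halpern-type algorithm; Uniformly Gâteaux differentiable norm; Counterexample

## 1 Introduction

Let $\mathcal Q$ be a smooth, two-uniformly convex real Banach space with normalized duality map $J$, and let $\mathcal D\subset\mathcal Q$ be nonempty, closed, and convex. The *equilibrium problem* [2] for $\Theta:\mathcal D\times\mathcal D\to\mathbb R$ asks for a point of
$$EP(\Theta)=\{x\in\mathcal D:\Theta(x,y)\ge0\text{ for all }y\in\mathcal D\}.$$
The customary assumptions, for all $x,y,z\in\mathcal D$, are:

- $(A_1)$ $\Theta(x,x)=0$;
- $(A_2)$ $\Theta(x,y)+\Theta(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;
- $(A_4)$ $\Theta(x,\cdot)$ is convex and lower semicontinuous.

A map $S:\mathcal D\to\mathcal Q^*$ is *$J$-pseudo-contractive* if $J-S$ is monotone, and $F_J(S)=\{x\in\mathcal D:Sx=Jx\}$ is its set of *$J$-fixed points* [3, 4]. Given such $S$ and $\Theta$ and a monotone map $A$, put
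$$\Theta_1(x,y)=\langle y-x,Jx-Sx\rangle,\qquad \Theta_2=\Theta,\qquad \Theta_3(x,y)=\langle y-x,Ax\rangle,$$
and let $\Omega=EP(\Theta_1)\cap EP(\Theta_2)\cap EP(\Theta_3)$.

In 2021, Bello and Nnakwe [1] combined the subgradient extragradient method [5, 6] with two resolvents. With $\Pi$ the generalized projection and $K_r$ the resolvent of Section 2, their algorithm starts from $x_0\in\mathcal D$ and reads
$$\begin{cases}
y_n=K^{\Theta_1}_{r_n}x_n,\qquad v_n=K^{\Theta_2}_{r_n}y_n,\\
z_n=\Pi_{\mathcal D}J^{-1}(Jx_n-\tau Ax_n),\\
T_n=\{w\in\mathcal Q:\langle w-z_n,Jx_n-\tau Ax_n-Jz_n\rangle\le0\},\\
w_n=\Pi_{T_n}J^{-1}(Jx_n-\tau Az_n),\\
Jx_{n+1}=\alpha_nJx_0+(1-\alpha_n)[\beta Jv_n+(1-\beta)Jw_n].
\end{cases}\tag{1.1}$$
We call the data *admissible* if:

- $A:\mathcal Q\to\mathcal Q^*$ is monotone and $L$-Lipschitz;
- $S$ is $J$-pseudo-contractive and demicontinuous (norm-to-weak continuous);
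- $\Theta$ satisfies $(A_1)$–$(A_4)$, and $\Omega\neq\emptyset$;
- $\tau>0$ and $\tau L<c$, with $c$ as in (2.1);
- $\beta,\alpha_n\in\,]0,1[$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\inf r_n>0$.

**Theorem 1.1** ([1, Theorem 3.1], read as in Remark 1) *If $\mathcal Q$ is uniformly smooth, the data are admissible, and $S$ is continuous, then $x_n\to\Pi_\Omega x_0$.*

*Remark 1* We have made two adjustments to the printed statement. First, $A$ is defined on all of $\mathcal Q$, since $x_n$ may leave $\mathcal D$. Second, $EP(\Theta_1)$ replaces $F_J(S)$. These sets agree if $S(\mathcal D)\subset J(\mathcal D)$, and in particular if $\mathcal D=\mathcal Q$, as in our counterexamples. In general the replacement is needed. Take $\mathcal D=\mathbb R\times\{0\}\subset\mathbb R^2$, $A=0$, $\Theta=0$, and let $J-S$ be rotation by a right angle. Then $F_J(S)=\{0\}$, but $x_n=x_0$ for all $n$.

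Less smoothness is known to suffice for the Halpern-type iteration of a single resolvent in a uniformly convex space. In 2004, Kohsaka and Takahashi [7] assumed only smoothness, but required $r_n\to\infty$. In 2012, Aoyama, Kimura, and Kohsaka [8, Theorem 5.2] allowed $\inf r_n>0$ when the norm is uniformly Gâteaux differentiable, using a demiclosedness lemma from [9]. For recent work on common solutions with $J$-fixed point constraints, see [10]. We know of no published example showing that some uniformity of differentiability is needed in Theorem 1.1.

Our main result, Theorem 3.3, gives such an example in $\ell_2(X)$ for *every* smooth, two-uniformly convex $X$ whose norm is not uniformly Gâteaux differentiable. It covers constant $r_n$ and power-law $\alpha_n$, including the parameters of the numerical experiment in [1]. Together with a convergence theorem, it yields the characterization in Theorem 4.1.

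The obstruction comes from combining problems. Our two monotone maps have a common zero, yet every weak cluster point of the iterates is a zero of their sum and of neither map. We prescribe the orbit first and obtain one of the maps from Kirszbraun's theorem, a device used by Genel and Lindenstrauss [11] for nonexpansive maps in Hilbert space.

## 2 Preliminaries

Smooth means Gâteaux smooth, and all direct sums are $\ell_2$-sums. Following Alber [12], let $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A smooth space is two-uniformly convex exactly when, for some $c>0$,
$$\phi(x,y)\ge c\|x-y\|^2\quad\text{for all }x,y;\tag{2.1}$$
see [13]. Such a space is reflexive, $J$ is a demicontinuous bijection with $J(tx)=tJx$ for $t\in\mathbb R$, and $\langle x-y,Jx-Jy\rangle\ge c\|x-y\|^2$. Hence $J^{-1}$ is $c^{-1}$-Lipschitz and
$$\|\xi+\eta\|^2\le\|\xi\|^2+2\langle J^{-1}\xi,\eta\rangle+c^{-1}\|\eta\|^2\qquad(\xi,\eta\in\mathcal Q^*).\tag{2.2}$$
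We also use the identity
$$\phi(q,x)=\phi(q,z)+\phi(z,x)+2\langle q-z,Jz-Jx\rangle.\tag{2.3}$$
For bounded sequences, $\phi(u_n,u_n')\to0$ if and only if $u_n-u_n'\to0$. The generalized projection $z=\Pi_{\mathcal D}x$ is the unique $z\in\mathcal D$ with $\langle q-z,Jx-Jz\rangle\le0$ for all $q\in\mathcal D$.

**Lemma 2.1** (see [14]) *The norm of $\mathcal Q$ is Fréchet differentiable off the origin if and only if $J$ is norm continuous. It is uniformly Gâteaux differentiable if and only if $Ju_n-Ju_n'\rightharpoonup0$ whenever $\{u_n\}$ is bounded and $u_n-u_n'\to0$.*

On a direct sum, $J$ acts coordinatewise and $\phi$ is additive. Thus $\ell_2(X)$ inherits from $X$ smoothness, inequality (2.1), and each of the two properties in Lemma 2.1.

**Definition 2.2** The space $\mathcal Q$ has *property (W)* if the conditions $u_n\rightharpoonup u$, $u_n-u_n'\to0$, and $\langle u,Ju_n-Ju_n'\rangle\to0$ together imply $Ju_n-Ju_n'\rightharpoonup0$.

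By Lemma 2.1, uniform Gâteaux differentiability implies (W).

**Lemma 2.3** ([2, 15]) *Let $\Theta$ satisfy $(A_1)$–$(A_4)$. Then*
$$EP(\Theta)=\{u\in\mathcal D:\Theta(q,u)\le0\text{ for all }q\in\mathcal D\},$$
*and this set is closed and convex. For $r>0$ and $x\in\mathcal Q$ there is a unique $z=K_r^\Theta x\in\mathcal D$ such that $r\Theta(z,q)+\langle q-z,Jz-Jx\rangle\ge0$ for all $q\in\mathcal D$.*

For admissible data, Lemma 2.3 applies to each of $\Theta_1,\Theta_2,\Theta_3$.

**Lemma 2.4** (John [16]) *Every $d$-dimensional normed space has an inner product norm $|\cdot|$ with $\|\xi\|\le|\xi|\le\sqrt d\,\|\xi\|$.*

**Lemma 2.5** (Kirszbraun [17]) *A nonexpansive map from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

## 3 Main results

We begin with the positive half of the characterization.

**Theorem 3.1** *Let $\mathcal Q$ be a smooth, two-uniformly convex real Banach space with property (W). For all admissible data, the sequence (1.1) converges strongly to $\Pi_\Omega x_0$.*

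*Proof* **Step 1. Basic estimates.** These follow [1], except that the test point need not be a solution. For $q\in\mathcal D$,
$$\begin{aligned}
\phi(q,y_n)+\phi(y_n,x_n)+2r_n\Theta_1(q,y_n)&\le\phi(q,x_n),\\
\phi(q,v_n)+\phi(v_n,y_n)+2r_n\Theta_2(q,v_n)&\le\phi(q,y_n),\\
\phi(q,w_n)+\big(1-\tfrac{\tau L}{c}\big)[\phi(w_n,z_n)+\phi(z_n,x_n)]+2\tau\Theta_3(q,z_n)&\le\phi(q,x_n).
\end{aligned}\tag{3.1}$$
The first two lines follow from Lemma 2.3, $(A_2)$, and (2.3). For the third, $q,w_n\in T_n$ and (2.3) give
$$\begin{aligned}
\phi(q,x_n)-\phi(q,w_n)-\phi(w_n,x_n)&\ge2\tau\langle w_n-q,Az_n\rangle,\\
\phi(w_n,x_n)-\phi(w_n,z_n)-\phi(z_n,x_n)&\ge-2\tau\langle w_n-z_n,Ax_n\rangle.
\end{aligned}$$
Add these, and use monotonicity, the Lipschitz condition, and (2.1).

Put $p=\Pi_\Omega x_0$, $\varphi_n=\phi(p,x_n)$, $t_n=2\langle x_{n+1}-p,Jx_0-Jp\rangle$, and
$$d_n=\beta[\phi(y_n,x_n)+\phi(v_n,y_n)]+(1-\beta)\big(1-\tfrac{\tau L}c\big)[\phi(w_n,z_n)+\phi(z_n,x_n)].$$
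The function $\xi\mapsto\phi(p,J^{-1}\xi)$ is convex, with gradient $2(J^{-1}\xi-p)$. Convexity and (3.1) give $\varphi_{n+1}\le\alpha_n\varphi_0+(1-\alpha_n)\varphi_n$, so $x_n,y_n,v_n,z_n,w_n$ are bounded. The gradient inequality at $Jx_{n+1}$, with increment $\alpha_n(Jp-Jx_0)$, gives
$$\varphi_{n+1}\le(1-\alpha_n)(\varphi_n-d_n)+\alpha_nt_n.\tag{3.2}$$

**Step 2. If $n_i\to\infty$, $x_{n_i}\rightharpoonup u$, and $d_{n_i+k}\to0$ for every fixed $k\ge0$, then $u\in\Omega$.**

Call a sequence of indices tending to infinity *good* if $d_n\to0$ and $x_n\rightharpoonup u$ along it. Along a good sequence, $y_n,v_n,z_n,w_n$ differ from $x_n$ by norm-null vectors, so $u\in\mathcal D$. Also $x_{n+1}-x_n\to0$, by convexity of $\phi(x_n,J^{-1}\cdot)$. Hence each sequence $\{n_i+k\}_i$ is good.

Write
$$(g_n^1,g_n^2,g_n^3)=(Jy_n-Jx_n,\ Jv_n-Jy_n,\ Jw_n-Jx_n),$$
$(b_n^1,b_n^2,b_n^3)=(y_n,v_n,z_n)$, and $(r_n^1,r_n^2,r_n^3)=(r_n,r_n,\tau)$. Along a good sequence, (3.1) yields
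$$r_n^l\,\Theta_l(q,b_n^l)\le\langle q,g_n^l\rangle+o(1)\qquad(q\in\mathcal D,\ l=1,2,3).\tag{3.3}$$

*Claim.* Along a good sequence, $\liminf\langle u,g_n^l\rangle\ge0$.

It suffices to treat subsequences on which $r_n^l$ is bounded or tends to infinity. In the first case, take $q=u$ in (3.3) and use $\liminf\Theta_l(u,b_n^l)\ge\Theta_l(u,u)=0$. In the second, dividing (3.3) by $r_n^l$ gives $\Theta_l(q,u)\le0$ for all $q$. Thus $u\in EP(\Theta_l)$, so $\Theta_l(u,b_n^l)\ge0$, and again we take $q=u$. This proves the claim.

Now $Jx_{n+1}-Jx_n=\beta(g_n^1+g_n^2)+(1-\beta)g_n^3+O(\alpha_n)$. Telescoping and the claim give a constant $C_0$ such that, for every $K$,
$$\limsup_{i\to\infty}\sum_{k=0}^{K-1}\sum_{l=1}^3|\langle u,g^l_{n_i+k}\rangle|\le C_0.$$
So we can choose $i\ge K$ and $k<K$ such that $m_K=n_i+k$ satisfies
$$\sum_l|\langle u,g^l_{m_K}\rangle|\le\frac{C_0+1}K,\qquad d_{m_K}+\|x_{m_K}-x_{n_i}\|\le\frac1K.$$
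The sequence $\{m_K\}$ is good, and (W) gives $g^l_{m_K}\rightharpoonup0$. By (3.3), $\Theta_l(q,u)\le0$ for all $q$ and $l$. Hence $u\in\Omega$.

**Step 3. Strong convergence.** Fix $\varepsilon>0$. There is $N$ such that $t_n\le\varepsilon$ whenever $n\ge N$ and $\sum_{k=n}^{n+N}d_k\le1/N$. Otherwise Step 2 would produce $u\in\Omega$ with $2\langle u-p,Jx_0-Jp\rangle\ge\varepsilon$, which is impossible. Since $\{t_n\}$ is bounded, there is $C>0$ with
$$t_n\le\varepsilon+C\sum_{k=n}^{n+N}d_k\qquad(n\ge N).$$
Put $e_n=C\sum_{m=n-N}^{n-1}\alpha_m\sum_{k=n}^{m+N}d_k$. Then $0\le e_n\to0$ and
$$e_{n+1}-e_n=C\alpha_n\sum_{k=n}^{n+N}d_k-Cd_n\sum_{m=n-N}^n\alpha_m.$$
For large $n$ we have $C\sum_{m=n-N}^n\alpha_m\le1-\alpha_n$, and (3.2) gives
$$\varphi_{n+1}-e_{n+1}\le(1-\alpha_n)(\varphi_n-e_n)+\alpha_n\varepsilon.$$
As $\sum\alpha_n=\infty$, it follows that $\limsup\varphi_n\le\varepsilon$. Thus $x_n\to p$ by (2.1). □

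The next lemma supplies the building block of the counterexample. A linear map $R:Y\to Y^*$ is *skew* if $\langle x,Rx\rangle=0$ for all $x$. If $Y$ is smooth and satisfies (2.1), and $R$ is bounded and skew, then $J+R$ is onto by Lemma 2.3 and has a $c^{-1}$-Lipschitz inverse. The resolvent $V=(J+R)^{-1}J$ satisfies $\|Vx\|\le\|x\|$ and $V(tx)=tVx$ for $t\in\mathbb R$.

**Lemma 3.2** *Let $X$ be smooth and two-uniformly convex, with a norm that is not uniformly Gâteaux differentiable. Let $Y=\ell_2\oplus X\oplus X$. There are a bounded skew map $R:Y\to Y^*$, unit vectors $q_0,q_1,\dots$ in $Y$, and $\kappa>0$ with the following properties, where $\eta_k=R(q_k-Vq_k)$:*

1. *$q_k\rightharpoonup q_\infty$, and $Rq_\infty\ne0$;*
2. *$\|\eta_k\|\le\exp(-2e^{k+1})$ for $k\ge1$;*
3. *$\langle q_k,\eta_0\rangle\le-\kappa$ for $k\ge1$.*

*Proof* By Lemma 2.1 and reflexivity, there are $a_k,a_k'\in X$ with $a_k\rightharpoonup a$, $a_k-a_k'\to0$, and $Ja_k'-Ja_k\rightharpoonup f\ne0$. Put $f_k=Ja_k'-Ja_k-f$. Weakly null functionals tend to zero uniformly on compact sets. After passing to a subsequence, we therefore have
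$$|\langle J^{-1}\xi,f_k\rangle|\le2^{-k}\|\xi\|\quad\text{for }\xi\in\operatorname{span}\{f_1,\dots,f_{k-1}\}.$$
For such $\xi$, (2.2) gives $\|\xi+tf_k\|^2\le(1+4^{-k})\|\xi\|^2+Ct^2$. By induction, $\|\sum t_kf_k\|^2\le C'\sum t_k^2$. So, with $e_0,e_1,\dots$ the standard basis of $\ell_2$, there is a bounded linear $E:\ell_2\to X^*$ with $Ee_0=f$ and $Ee_k=f_k$ for $k\ge1$.

Define the skew map
$$R(h,x,x')=(-E^*(x-x'),\ Eh,\ -Eh).$$
For $b_k=(e_0+e_k,a_k,a_k')$ and $b_k'=(e_0+e_k,a_k',a_k)$, we have
$$(J+R)b_k-Jb_k'=(-E^*(a_k-a_k'),0,0)\to0.$$
Hence $Vb_k'-b_k\to0$, and so $Vb_k'-b_k'\to0$. Moreover, $b_k'\rightharpoonup(e_0,a,a)$ and $R(e_0,a,a)=(0,f,-f)\neq0$. Normalizing the $b_k'$ and passing to a subsequence, we obtain $q_1,q_2,\dots$ satisfying (1) and (2).

The linear functional $\zeta(x)=\langle q_\infty,Rx\rangle=-\langle x,Rq_\infty\rangle$ is nonzero. Suppose that $\zeta\circ V=\zeta$. Since $RV=J-JV$, we get
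$$N\zeta(x)=\sum_{i=1}^N\zeta(V^ix)=\langle q_\infty,Jx-JV^Nx\rangle.$$
The right side is bounded in $N$, which forces $\zeta=0$, a contradiction. By homogeneity, some unit vector $q_0$ therefore has $\zeta(q_0-Vq_0)<0$, that is, $\langle q_\infty,\eta_0\rangle<0$. Discarding finitely many of $q_1,q_2,\dots$ and reindexing gives (3) and preserves (2). □

**Theorem 3.3** *Let $X$ be a smooth, two-uniformly convex real Banach space whose norm is not uniformly Gâteaux differentiable, and let $\mathcal Q=\ell_2(X)$. Fix $\beta\in\,]0,1[$, $r_n=r>0$, and*
$$\alpha_n=\alpha(n+n_0)^{-\theta}\in\,]0,1[,\qquad \alpha,n_0>0,\quad0<\theta\le1.$$
*There are a bounded skew linear map $B_1:\mathcal Q\to\mathcal Q^*$ and a Lipschitz monotone map $B_2:\mathcal Q\to\mathcal Q^*$ such that the data*
$$\mathcal D=\mathcal Q,\quad A=0,\quad S=J-B_1,\quad\Theta(x,y)=\langle y-x,B_2x\rangle,\quad x_0=0$$
*are admissible and the following hold:*

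1. *the bounded sequence $\{x_n\}$ generated by (1.1) does not converge weakly;*
2. *none of its weak cluster points lies in $F_J(S)\cup EP(\Theta)$.*

*If $X$ is Fréchet smooth, then $S$ is norm continuous.*

*Proof* Take $Y,R,V,q_k,\eta_k$ from Lemma 3.2. We first work in
$$Z=\mathbb R\oplus\bigoplus_{j\ge1,\ i\in\{0,1\}}Y,$$
and call the copies of $Y$ *cells*. Let $R$ and $V$ act cellwise, with $R=0$ and $V=I$ on $\mathbb R$. We shall take $rB_1=R$ and $rB_2=G-R$ for a monotone map $G$ fitted to a prescribed orbit.

**Step 1. The orbit.** Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-\frac34,\frac34]$ with $\sum_{k\in\mathbb Z}\chi(t-k)^2=1$. Then $\sum_k\chi(t-k)\ge1$. Choose a smooth nondecreasing $\lambda$ that is $0$ on $]-\infty,2]$ and $1$ on $[3,\infty[$.

For $s\ge1$, define $u(s),\pi(s)\in Z$ as follows. Their real coordinates are $2-s^{-1/2}$ and $0$, and their cells are
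$$u_{j,i}(s)=\frac{\lambda(s-j)}j\sum_{\substack{k\ge1\\k\equiv i\ (\mathrm{mod}\ 2)}}\chi(\log s-k)\,q_k,\qquad \pi_{j,i}(s)=j^2e^{-\theta j}\chi(s-j)\,q_0.$$
At most one term of each sum is nonzero, and $u(s)$ and $\pi(s)$ occupy disjoint cells. So $J$ and $V$ act on these vectors, and on their sum, by replacing each $q_k$ with $Jq_k$ and $Vq_k$, respectively. Also
$$\|u(s)\|^2=(2-s^{-1/2})^2+\sum_jj^{-2}\lambda(s-j)^2<6.\tag{3.4}$$
The growth of $\|u\|$ will give monotonicity between nearby times, and the small term $\pi$ will give it between distant times.

Put $x_0=x_1=x_2=0$. For $n\ge3$, put $s_n=\log n$ and $x_n=u(s_n)+\pi(s_n)$. For any vector sequence $\xi=\{\xi_n\}$, write
$$(\Lambda\xi)_n=\frac1\beta\Big(\frac{\xi_{n+1}}{1-\alpha_n}-\xi_n\Big)=\mu_n\xi_n+(\mu_n+\beta^{-1})(\xi_{n+1}-\xi_n),$$
where $\mu_n=\alpha_n/(\beta(1-\alpha_n))$. Define
$$y_n=Vx_n,\qquad v_n=x_n+(\Lambda x)_n,\qquad G_n=Jy_n-Jv_n+Rv_n.\tag{3.5}$$

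For $n\ge3$, both $s_n$ and $\log s_n$ increase by at most $\frac13$ per step. The gaps between the supports therefore ensure that, in each cell, $x_n$ and $x_{n+1}$ lie on a common line through the origin. Since $J$ is linear on such a line, $Jv_n=Jx_n+(\Lambda Jx)_n$. Equivalently,
$$Jx_{n+1}=(1-\alpha_n)[\beta Jv_n+(1-\beta)Jx_n]\qquad(n\ge0).\tag{3.6}$$
Using $Jy_n=Jx_n-RVx_n$, we also get
$$G_n=(\Lambda(R-J)x)_n+R(x_n-Vx_n).\tag{3.7}$$
Finally, let $v_\infty$ have real coordinate $7$ and all cells zero, and put $G_\infty=0$. Note that $Rv_\infty=0$.

**Step 2. Size estimates.** Put $\psi(s)=R(\pi(s)-V\pi(s))$, whose cells are $j^2e^{-\theta j}\chi(s-j)\eta_0$. As $s\to\infty$:

- The first two derivatives of $u$ and $Ju$ are $O(1/s)$. Indeed, $\{1/j\}\in\ell_2$, and the derivatives of $\lambda(s-j)$ vanish unless $2<s-j<3$.
- The functions $\pi$, $J\pi$, $\psi$ and their first two derivatives are $O(s^2e^{-\theta s})$.
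- The function $R(u-Vu)$ and its derivative are $O(e^{-2s})$. This follows from Lemma 3.2(2), since only indices with $k+1\ge\log s$ occur.

Say that $\{\xi_n\}$ has *order* $b_n$ if $\|\xi_n\|+n\|\xi_{n+1}-\xi_n\|=O(b_n)$. Then $\mu_n$ has order $n^{-\theta}$. The consecutive differences of $u(s_n)$ and of $Ju(s_n)$ have order $1/(ns_n)$. Applying $\Lambda$ to $\pi(s_n)$ or $J\pi(s_n)$ gives a sequence of order $s_n^2n^{-2\theta}$. Since $\theta\le1$, (3.5) and (3.7) give
$$v_n=u(s_n)+\omega_n,\qquad G_n=\mu_n(R-J)u(s_n)+\psi(s_n)+\gamma_n,\tag{3.8}$$
where $\omega_n$ and $G_n$ have order $s_n^2n^{-\theta}$, and $\gamma_n$ has order $s_n^{-1}n^{-\theta}$.

For $3\le n<m\le\infty$, write $s=s_n$, $t=s_m$ (with $s_\infty=\infty$), and $\delta=\min\{t-s,4\}$. If $\xi_n$ has order $b_n=s_n^\ell n^{-\theta}$ for some fixed $\ell$, then $\|\xi_m-\xi_n\|=O(b_n\delta)$, uniformly in finite $m>n$.

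**Step 3. There is $c_1>0$ such that, for all large $n$ and all $n<m\le\infty$,**
$$I_{n,m}:=\langle v_m-v_n,G_m-G_n\rangle\ge c_1s^{-3/2}n^{-\theta}\delta^2.\tag{3.9}$$

Below, $c_2,c_3,\dots$ are positive constants independent of $n$ and $m$. For finite $m$, (3.8) gives
$$I_{n,m}=I_J+I_R+I_\psi+\langle u(t)-u(s),\gamma_m-\gamma_n\rangle+O(s^4n^{-2\theta}\delta^2),\tag{3.10}$$
where
$$\begin{aligned}
I_J&=(\mu_n-\mu_m)\langle u(t)-u(s),Ju(t)\rangle-\mu_n\langle u(t)-u(s),Ju(t)-Ju(s)\rangle,\\
I_R&=(\mu_m-\mu_n)\langle u(t),Ru(s)\rangle,\\
I_\psi&=\langle u(t)-u(s),\psi(t)-\psi(s)\rangle.
\end{aligned}$$
The formula for $I_R$ uses that $R$ is skew. If $s'\le s''$, then $u(s')$ and $\psi(s'')$ occupy disjoint cells. So Lemma 3.2(3) gives
$$I_\psi=-\langle u(t),\psi(s)\rangle\ge\kappa\sum_jje^{-\theta j}\chi(s-j)\lambda(t-j)\ge0.\tag{3.11}$$

*Case 1: $t-s\le4$.* For large $n$ we have $\log t-\log s<\frac12$. Thus $u(s)$ and $u(t)$ are linearly dependent in each cell, and $I_R=0$. Next, $\mu_n-\mu_m\ge\alpha_n-\alpha_m\ge c_2n^{-\theta}\delta$. By convexity and (3.4),
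$$\langle u(t)-u(s),Ju(t)\rangle\ge\tfrac12\big(\|u(t)\|^2-\|u(s)\|^2\big)\ge s^{-1/2}-t^{-1/2}\ge c_3s^{-3/2}\delta.$$
The increments of $u$ and $Ju$ are $O(\delta/s)$. Hence the second term of $I_J$ and the $\gamma$-term of (3.10) are both $O(s^{-2}n^{-\theta}\delta^2)$. Together with (3.11), this proves (3.9).

*Case 2: $4<t-s<\infty$.* Now $\lambda(t-j)=1$ whenever $\chi(s-j)\neq0$. So (3.11) gives $I_\psi\ge c_4sn^{-\theta}$. All other terms of (3.10) are $O(n^{-\theta})$, and (3.9) follows.

*Case 3: $m=\infty$.* Both $Ru(s)$ and $\psi(s)$ annihilate $u(s)$ and $v_\infty$. By (3.8),
$$I_{n,\infty}=\mu_n\big[7(2-s^{-1/2})-\|u(s)\|^2\big]+O(s^{-1}n^{-\theta}).$$
The bracket exceeds $1$ by (3.4), and (3.9) follows again.

**Step 4. Passage to a Hilbert space.** For $j\ge1$, let $\mathcal F_j=\operatorname{span}\{G_n:n\le e^j\}$. By (3.7), these $G_n$ involve the real coordinate and $O(j)$ cells. In each cell they involve only $Jq_k,Rq_k,\eta_k$ with $k\le j+1$. Hence $\dim\mathcal F_j=O(j^2)$.

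Give $\mathcal F_j$ the inner product norm of Lemma 2.4. On the Hilbert sum of these spaces, define a bounded linear map into $Z^*$ by
$$U(\{\xi_j\})=\sum_j\xi_j/j.$$
Restrict $U$ to $H=(\ker U)^\perp$, where it is injective. Then $|U^{-1}\xi|\le Cj^2\|\xi\|$ for $\xi\in\mathcal F_j$.

Put $g_n=U^{-1}G_n$ for $0\le n\le\infty$. We have $|g_n|=O(s_n^4n^{-\theta})$ and
$$|g_m-g_n|=O(s^4n^{-\theta}\delta).$$
For $t-s\le4$, this follows by applying the bound on $U^{-1}$ to $G_m-G_n$. Otherwise it follows from the triangle inequality. Comparing with (3.9), we find $N$ such that
$$I_{n,m}\ge|g_m-g_n|^2\tag{3.12}$$
whenever $N\le n<m\le\infty$. For the pairs with $0\le n<N$, the difference of the two sides of (3.12) is uniformly bounded below, since all the sequences involved are bounded.

**Step 5. The initial indices.** Define real sequences by
$$\sigma_0=0,\qquad\nu_n=\frac{2\sigma_n+1}3,\qquad\sigma_{n+1}=(1-\alpha_n)[\beta\nu_n+(1-\beta)\sigma_n].$$
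Since $\alpha_n$ decreases, induction gives $0\le\sigma_n<\sigma_{n+1}<1$. Passing to the limit shows that $\sigma_n$ and $\nu_n$ increase strictly to $\nu_\infty:=1$. Also $\sigma_n-\nu_n=(\nu_n-1)/2$.

Adjoin one real coordinate to $Z$ and to $H$, on which $R=0$ and $U=V=I$. Given $M>0$, assign the following values in this coordinate:

- $M\sigma_n$ to $x_n$ and $y_n$;
- $M\nu_n$ to $v_n$, for $n\le\infty$;
- $M(\nu_n-1)/2$ to $G_n$ and $g_n$, for $n\le\infty$.

Then (3.5), (3.6), $Rv_\infty=0$, and $G_\infty=0$ remain true. The quantity $I_{n,m}-|g_m-g_n|^2$ increases by $M^2(\nu_m-\nu_n)^2/4$. For $n<N$, this increase is at least $\frac14M^2\min_{k<N}(\nu_{k+1}-\nu_k)^2>0$. So for large $M$, inequality (3.12) holds for all $0\le n<m\le\infty$.

**Step 6. The maps.** Put $h_n=U^*v_n\in H$. Since $I_{n,m}=\langle h_m-h_n,g_m-g_n\rangle$, inequality (3.12) says that $h_n\mapsto h_n-2g_n$ is well defined and nonexpansive. Extend it by Lemma 2.5 to a nonexpansive $\Psi:H\to H$. Then $\Gamma=(I-\Psi)/2$ is monotone and Lipschitz, and so is
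$$G=U\Gamma U^*:Z\to Z^*.$$
Moreover, $Gv_n=G_n$ for $0\le n\le\infty$.

Put $B_1=R/r$ and $B_2=(G-R)/r$. These maps are monotone and Lipschitz, and both vanish at $v_\infty$. So the data in the statement are admissible on $Z$. For these data, $z_n=w_n=x_n$, and the two resolvent equations are
$$(J+R)y_n=Jx_n,\qquad(J+G-R)v_n=Jy_n.$$
By (3.5) and (3.6), our sequence is exactly the one generated by (1.1).

**Step 7. Divergence.** For $s_n\ge4$, the cells $(1,0)$ and $(1,1)$ of $x_n$ are multiples of vectors $q_k$ with $|k-\log s_n|\le1$. The squares of the two coefficients sum to $1$. So any weak cluster point $\bar x$ has these cells equal to $\rho_0q_\infty$ and $\rho_1q_\infty$, with $\rho_0^2+\rho_1^2=1$. By Lemma 3.2(1), $R\bar x\neq0$, that is, $\bar x\notin F_J(S)$.

Since $v_n-x_n\to0$, a subsequence of $\{h_n\}$ converges weakly to $U^*\bar x$, while $\Gamma h_n=g_n\to0$. A continuous monotone map on $H$ is maximal monotone, so $\Gamma U^*\bar x=0$. Hence $rB_2\bar x=-R\bar x\ne0$, that is, $\bar x\notin EP(\Theta)$.

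The numbers $\log s_n$ come within $\frac14$ of every large integer, and $\chi=1$ on $[-\frac14,\frac14]$. So both $(\rho_0,\rho_1)=(1,0)$ and $(\rho_0,\rho_1)=(0,1)$ occur, and $\{x_n\}$ does not converge weakly.

**Step 8. Transfer to $\ell_2(X)$.** The space $Z$ is a countable direct sum of copies of $X$ and $\mathbb R$, and a line in $X$ is the range of a norm-one projection. So there are a linear isometry $\iota:Z\to\mathcal Q$ and a norm-one linear map $P:\mathcal Q\to Z$ with $P\iota=I$. The functional $P^*Jz$ has norm at most $\|z\|$ and value $\|z\|^2$ at $\iota z$. Therefore $J\iota=P^*J$.

Replace each $B_l$ by $P^*B_lP$. The resolvent equations and (3.6) persist, the new orbit is $\{\iota x_n\}$, and $\iota v_\infty$ is a common zero. Since $P^*$ is injective, the conclusions of Step 7 persist as well. The last assertion of the theorem follows from Lemma 2.1. □

## 4 Application to the choice of a smoothness hypothesis

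Say that (1.1) is *convergent in $\mathcal Q$* if $x_n\to\Pi_\Omega x_0$ for all admissible data and all $x_0\in\mathcal D$.

**Theorem 4.1** *Let $X$ be a smooth, two-uniformly convex real Banach space. Then (1.1) is convergent in $\ell_2(X)$ if and only if the norm of $X$ is uniformly Gâteaux differentiable. If $X$ is Fréchet smooth, the equivalence remains true when only norm continuous maps $S$ are admitted.*

*Proof* If the norm of $X$ is uniformly Gâteaux differentiable, so is that of $\ell_2(X)$. Then $\ell_2(X)$ has (W), and Theorem 3.1 applies. Otherwise, apply Theorem 3.3. □

**Corollary 4.2** *Consider the classes of smooth, two-uniformly convex spaces that are closed under $X\mapsto\ell_2(X)$ and in whose members (1.1) is convergent. The largest such class consists of the two-uniformly convex spaces with uniformly Gâteaux differentiable norm.*

*Proof* This class qualifies by Lemma 2.1 and Theorem 3.1. It contains every other such class by Theorem 4.1. □

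## 5 An explicit example

*Example 1* Let $|\cdot|$ be the usual norm of $\ell_2$, with coordinates indexed by $k\ge1$. Let
$$\mathcal N(x)=\inf\Big\{t>0:\sum_{k\ge1}(x_k/t)^{2k}\le1\Big\}$$
be the restriction to $\ell_2$ of a familiar smooth norm on $c_0$. Then $\|x\|_\infty\le\mathcal N(x)\le|x|$. For $\varepsilon>0$, let $X_\varepsilon$ be $\ell_2$ with the norm
$$\|x\|^2=|x|^2+\varepsilon\,\mathcal N(x)^2.$$
The function $\sum x_k^{2k}$ is continuously differentiable on $\ell_2$, because near any point all coordinates beyond some index are less than $\frac12$ in modulus. By the implicit function theorem, $X_\varepsilon$ is Fréchet smooth. For $x\neq0$ and $\hat x=x/\mathcal N(x)$,
$$(Jx)_k=x_k+\varepsilon\,\rho(x)\,k\,\hat x_k^{2k-1},\qquad\rho(x)=\frac{\mathcal N(x)}{\sum_jj\hat x_j^{2j}}\le\mathcal N(x).\tag{5.1}$$
Convexity of $\mathcal N^2$ gives $\phi(x,y)\ge|x-y|^2$, so (2.1) holds with $c=1/(1+\varepsilon)$.

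*The norm is not uniformly Gâteaux differentiable.* Let $u_n^\pm=e_1+(1\pm n^{-1/2})e_n$, so that $u_n^+-u_n^-\to0$.

- For $x=u_n^-$, we have $n\hat x_n^{2n}\le n(1-n^{-1/2})^{2n}\to0$. Hence $\mathcal N(x)\to1$ and $(Jx)_1\to1+\varepsilon$.
- For $x=u_n^+$, we have $n\hat x_n^{2n}=n(1-\mathcal N(x)^{-2})\ge n(1-(1+n^{-1/2})^{-2})\to\infty$. Hence $(Jx)_1\to1$.

The assertion follows from Lemma 2.1.

*The space has (W).* Let $u_n,u_n',u$ be as in Definition 2.2, and let $g$ be a weak cluster point of $Ju_n-Ju_n'$. Pass to a subsequence realizing $g$ along which $\mathcal N(u_n)\to\mu$. If $\mu=0$, then (5.1) gives $g=0$. If $\mu>0$, then (5.1) shows that $g$ is a scalar multiple of $\{k(u(k)/\mu)^{2k-1}\}_k$, where $u(k)$ is the $k$th coordinate of $u$. This vector has positive pairing with $u$ unless it is zero. Since $\langle u,g\rangle=0$, again $g=0$.

Thus (1.1) is convergent in $X_\varepsilon$ by Theorem 3.1, but not in $\ell_2(X_\varepsilon)$ by Theorem 3.3.

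*Remark 2* These results compare with earlier work as follows.

(*a*) The space $\ell_2(X_\varepsilon)$ is separable Hilbert space with a Fréchet differentiable, two-uniformly convex norm lying between $|\cdot|$ and $\sqrt{1+\varepsilon}\,|\cdot|$. Theorem 3.3 gives data on it that satisfy every hypothesis of [1, Theorem 3.1 and Corollary 3.2] except uniform smoothness, and for which both conclusions fail.

(*b*) The failure occurs for the values $\beta=\frac12$, $r_n=10$, and $\alpha_n=1/(n+5)$ used in [1, Section 5]. So it cannot be prevented by adding the usual conditions $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

(*c*) Uniform Gâteaux differentiability appears in [8, 9] as a sufficient condition. Theorem 4.1 shows that it is also necessary for (1.1) in spaces $\ell_2(X)$. Example 1 shows that this necessity does not extend to every individual space.

## 6 Conclusion

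Uniform smoothness in Theorem 1.1 can be weakened to uniform Gâteaux differentiability, and further to property (W), but not to Fréchet smoothness. Among hypotheses on smooth, two-uniformly convex spaces that pass from $X$ to $\ell_2(X)$, uniform Gâteaux differentiability is the weakest that guarantees convergence. Our divergent orbits use constant resolvent parameters and power-law weights, and we do not claim divergence for every admissible parameter sequence. We also leave open an intrinsic description of the individual spaces in which (1.1) is convergent.
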